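\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cn}{\mathrm{cn}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Vh}{\widehat{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{Sharp Breakdown Points for Regularized and Tuned Scatter Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a necessary and sufficient condition for the finite sample breakdown of a penalized M-estimator of multivariate scatter with a bounded monotone influence function and a strictly geodesically convex objective. It proves the formula which Tyler, Yi and Nordhausen conjectured for their regularized estimators under general weight functions. For their median tuned estimator of shape, we replace the lower bound $(n-2q+2)/(2n-2q+2)$ by the exact breakdown point $(n-q+1)/(2n-q+1)$ when the dimension $q$ is odd, and we find the value to within one observation when $q$ is even. We also resolve their conjecture that median based cross validation resists nearly $50\%$ contamination. It holds for leave-one-out validation and for the mean of the fold medians. It fails for the pooled median and for the median of the fold medians: given the folds, their breakdown points can be as low as about $1/(q-1)$, even at large normal samples. These two criteria do resist contamination which is fixed before the folds are drawn.
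\end{abstract}

\section{Introduction}
The M-estimators of multivariate scatter \cite{Maronna,Tyler87} are easy to compute and behave well under long tailed distributions, but they offer little protection against clustered outliers. In $q$ dimensions their breakdown point does not exceed $1/q$; exact values are derived in \cite{Tyler86,DT05}. Penalized versions were introduced mainly to cope with small samples \cite{OT,Sun}, and their existence and uniqueness are by now well understood \cite{DT16,YT26}. Much less is known about how many outliers they tolerate.

The closest earlier work is that of Tyler, Yi and Nordhausen \cite{TYN}, which builds on \cite{TY20}. They study M-estimators which are shrunk towards the identity matrix. With $\beta$ denoting the supremum of the influence function after shrinkage, they show that these estimators never break down when $\beta<1$. For $\beta\ge 1$ they obtain a lower bound for Tyler's weight function only, and they conjecture that the breakdown point is close to $\min(1/\beta,1)$ in general. Since a small $\beta$ entails a large bias, they go on to select $\beta$ by minimizing a median of angular log-likelihood scores. When the scores are computed on the full sample, they prove that the breakdown point is at least $(n-2q+2)/(2n-2q+2)$. When the scores are cross validated, they conjecture a breakdown point near $1/2$. More recently, Nikai, Goto and Tsukuda \cite{NGT} bounded the breakdown point of a different estimator, which shrinks the precision matrix, at a fixed tuning parameter. Leave-one-out tuning of the regularized Tyler estimator is studied from a computational point of view in \cite{AM}. To our knowledge both conjectures have remained open.

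This paper improves on the results of \cite{TYN} in three ways. First, for fixed tuning parameters we characterize breakdown exactly. The characterization covers general weight functions and general geodesically convex penalties, and it does not require data in general position. The first conjecture is a special case.

Second, we show that tuning on the full sample is more resistant than was known. Breakdown requires at least $n-2\lfloor q/2\rfloor$ outliers, compared with the earlier $n-2q+2$, and the new number is exact for odd $q$ and within one of exact for even $q$. If the search is limited to $\beta\le b$, then $b$ takes the place of $q$, so the result remains informative when the dimension exceeds the sample size.

Third, we show that the truth of the second conjecture depends on how the validation scores are combined. Leave-one-out validation is essentially as resistant as tuning on the full sample, and the mean of the fold medians resists any fraction of outliers below $1/2$ in large samples. The other two criteria of \cite{TYN}, including the one recommended there, can be hardly more resistant than an unpenalized M-estimator. A simple screening step repairs them.

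Section \ref{sec:prelim} recalls the notions of breakdown and geodesic convexity, and Section \ref{sec:pen} defines the estimators. Fixed tuning parameters are treated in Section \ref{sec:fixed} and data driven ones in Section \ref{sec:tuned}. Section \ref{sec:end} lists what remains open. The proofs are collected in an appendix.

\section{Preliminaries}\label{sec:prelim}
Throughout, $q\ge2$ and the data are centered at a known point. The eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_q$, and $\cn(\Sigma)=\lambda_1/\lambda_q$ is the condition number of $\Sigma>0$. A subspace $\mV$ of $\R^q$ is called \emph{proper} if $1\le\dim\mV\le q-1$, and $Q_\mV$ is the orthogonal projection onto $\mV$. A sample is in \emph{general position} if any $q$ or fewer of its points are linearly independent. The median of an even number of values is the average of the middle two.

\subsection{Breakdown under added observations}
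We use the contamination breakdown point of \cite{DH}, as in \cite{TYN}. To the good data $X=\{x_1,\dots,x_n\}$ we add arbitrary points $Y=\{y_1,\dots,y_m\}$, and we write
\[ Z=X\cup Y,\qquad N=n+m,\qquad \epsilon_m=m/N. \]
A scatter statistic \emph{breaks down at $m$} if it fails to exist for some $Y$, or if its values, as $Y$ varies, do not stay in a compact set of positive definite matrices. Let $m^*$ be the least $m\ge1$ for which this happens. The breakdown point is $\epsilon^*=m^*/(n+m^*)$, with $\epsilon^*=1$ if there is no such $m$. The shape matrices $q\Sigma/\tr(\Sigma)$ stay in a compact set of this kind exactly when $\cn(\Sigma)$ is bounded.

\subsection{Geodesic convexity}\label{sec:gc}
A function $f$ on the positive definite matrices is \emph{g-convex} if $t\mapsto f(Be^{tA}B^\tran)$ is convex for all nonsingular $B$ and symmetric $A$. It is strictly g-convex if this map is strictly convex whenever $A\ne0$. We refer to \cite{DPS,DT16} for background. A continuous, strictly g-convex function which attains its minimum has compact sublevel sets. Indeed, it exceeds its minimum by some $c>0$ on the Riemannian unit sphere about the minimizer, and hence by at least $ct$ at distance $t\ge1$.

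\section{Penalized M-estimators of scatter}\label{sec:pen}
Let $\rho$ be continuously differentiable on $(0,\infty)$, with weight function $u=\rho'$. We assume that the influence function $\psi(s)=su(s)$ is non-decreasing and that
\[ 0\le\kappa_0=\psi(0+)\le\kappa=\psi(\infty)<\infty. \]
Then $\rho(x^\tran\Sigma^{-1}x)$ is g-convex in $\Sigma$. If $\rho$ is bounded below then $\kappa_0=0$, whereas Tyler's weight function $u(s)=\kappa/s$ has $\kappa_0=\kappa$. These are the two cases considered in \cite{TYN}. Given a continuous g-convex penalty $\Pi$ and $\eta\ge0$, the penalized M-estimator $\Sh(X)$ is the minimizer over $\Sigma>0$ of
\begin{equation}\label{eq:L}
L(\Sigma;X)=\frac1n\sum_{x_i\ne0}\rho(x_i^\tran\Sigma^{-1}x_i)+\log\det\Sigma+\eta\,\Pi(\Sigma).
\end{equation}
When $\kappa_0>0$ all observations are taken to be non-zero. Discarding zero outliers instead would only lower $m$.

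The penalties used in \cite{OT,TYN} are $\Pi_{TP}(\Sigma)=\tr(\Sigma^{-1})$ and $\Pi_{KL}(\Sigma)=\tr(\Sigma^{-1})+\log\det\Sigma$, with $\eta>0$. Both are strictly g-convex, and minimizing \eqref{eq:L} is then equivalent to solving
\begin{equation}\label{eq:M}
\Sigma=\frac{\alpha}{n}\sum_{x_i\ne0}u(x_i^\tran\Sigma^{-1}x_i)\,x_ix_i^\tran+\gamma I_q .
\end{equation}
Here $\alpha=1$ and $\gamma=\eta$ for $\Pi_{TP}$, while $\gamma=\eta/(1+\eta)$ and $\alpha=1-\gamma$ for $\Pi_{KL}$. In both cases we put $\beta=\alpha\kappa$. The adjusted estimator of \cite{TYN}, which generalizes the spatial sign covariance matrix, is $\Vh=(\Sh-\gamma I_q)/\alpha$.

\section{Breakdown points for fixed tuning parameters}\label{sec:fixed}
For a given sample, the existence of $\Sh$ can be read off from the limiting slopes of $L$ along the rays $e^{tA}$; see \cite{DPS,DT16}. Breakdown turns out to be governed by the same slopes, once each outlier is assigned the least favorable slope available to it.

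Let $A$ be symmetric, with eigenvalues $a_1\ge\dots\ge a_q$. For $x\ne0$, let $a(x)$ be the smallest eigenvalue whose eigenspace is not orthogonal to $x$. Let $\Pi_\infty(A)=\lim_{t\to\infty}\Pi(e^{tA})/t$, which exists in $(-\infty,\infty]$ by convexity. With the convention $0\cdot\infty=0$, define
\[
\Delta_m(A)=\tr(A)+\eta\,\Pi_\infty(A)-\frac1N\sum_{x_i\ne0}\min\{\kappa_0a(x_i),\kappa a(x_i)\}-\epsilon_m\max\{\kappa_0a_1,\kappa a_1\}.
\]

\begin{theorem}\label{thm:general}
Suppose $L(\cdot\,;X)$ is strictly g-convex. Then $\Sh$ breaks down at $m$ if and only if $\Delta_m(A)\le0$ for some symmetric $A\ne0$.
\end{theorem}

The hypothesis holds for every sample if $\eta>0$ and $\Pi$ is strictly g-convex. For penalties which are additive in the eigenvalues, the condition reduces to counting. Let $n(\mV)$ be the number of points of $X$ in $\mV$.

\begin{corollary}\label{cor:add}
Suppose in addition that $\Pi(\Sigma)=\sum_j\pi(\log\lambda_j)$, where $\pi$ is convex with limiting slopes $\pi_-\ge-\infty$ at $-\infty$ and $\pi_+\le\infty$ at $+\infty$. Then $\Sh$ breaks down at $m$ if and only if some subspace $\mV$ satisfies one of
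\begin{align}
\mV\ne\{0\}\quad&\text{and}\quad \kappa m+\kappa_0\,n(\mV)\ge N(1+\eta\pi_+)\dim\mV, \label{eq:E}\\
\mV\ne\R^q\quad&\text{and}\quad \kappa\{n-n(\mV)\}+\kappa_0m\,1_{[\mV=\{0\}]}\le N(1+\eta\pi_-)(q-\dim\mV). \label{eq:I}
\end{align}
\end{corollary}

We now specialize to the estimators of \cite{TYN}.

\begin{theorem}\label{thm:ridge}
Let $\Sh$ be defined by \eqref{eq:M}, and let $\beta=\alpha\kappa$.
\begin{itemize}
\item[i)] If $\kappa_0=0$ then, for every sample $X$, $\Sh$ breaks down at $m$ if and only if $\beta\epsilon_m\ge1$. Thus $\epsilon^*=1$ for $\beta\le1$, and $m^*=\lceil n/(\beta-1)\rceil$ for $\beta>1$.
\item[ii)] If $u(s)=\kappa/s$, $X$ is in general position and $\beta<\min(n,q)$, then $\epsilon^*=1$ for $\beta\le1$, and $m^*=\lceil (n-\beta)/(\beta-1)\rceil$ for $\beta>1$.
\item[iii)] If $u>0$ and $X$ spans $\R^q$, then i) and ii) also hold for $\Vh$.
\item[iv)] If $u\le\bar u<\infty$ and $\beta\epsilon_m<1$ then, with $S_n=n^{-1}\sum_ix_ix_i^\tran$,
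\[
\gamma I_q\le\Sh(Z)\le\frac{\gamma I_q+\alpha\bar u(1-\epsilon_m)S_n}{1-\beta\epsilon_m}\ \text{ for all }Y,
\qquad \sup_Y\lambda_1\{\Sh(Z)\}\ge\frac{\gamma}{1-\beta\epsilon_m}.
\]
\end{itemize}
\end{theorem}

Parts i) and iii) extend the breakdown statements in Theorems 4.1 and 4.2 of \cite{TYN} from $\beta<1$ to all $\beta$. They prove the conjecture in Section 7 of that paper: the breakdown point is $\min(1/\beta,1)$, rounded up to the next attainable fraction. Part ii) shows that the lower bound in Theorem 6.1 of \cite{TYN} is exact after the same rounding. Part iv), which covers the Huber and $t$ weight functions, gives the rate at which the worst case grows as the breakdown point is approached.

\begin{remark}
The Riemannian penalty $\|\log\Sigma\|_F^2$ and the symmetrized penalty $\tr(\Sigma)+\tr(\Sigma^{-1})$ are strictly g-convex \cite{DT16,YT26} and have $\pi_\pm=\pm\infty$. By Corollary \ref{cor:add} they give $\epsilon^*=1$ for every $\eta>0$ and every finite $\kappa$. For $\eta=0$, $\kappa_0=0$, a strictly increasing $\psi$ and $n\ge q$ points in general position, the corollary returns the threshold $\min(1/\kappa,1-q/\kappa)$ of \cite{Tyler86}.
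\end{remark}

\section{The tuned distribution-free estimates of shape}\label{sec:tuned}
We turn to Tyler's weight function. Only the directions of the observations matter here, so we regard them as unit vectors. Let $P_T$ be the empirical distribution of a sample $T$. Call $\beta\in[0,q]$ \emph{admissible} for $T$ if $\beta P_T(\mV)<\dim\mV$ for every proper subspace $\mV$. For admissible $\beta$, the equations
\begin{equation}\label{eq:T}
\Sigma=\beta\int\frac{zz^\tran}{z^\tran\Sigma^{-1}z}\,dP_T(z)+\Big(1-\frac\beta q\Big)I_q,\qquad \tr(\Sigma^{-1})=q,
\end{equation}
have a unique solution $\Sh_\beta(T)$, and its inverse minimizes
\begin{equation}\label{eq:var}
\beta\int\log(z^\tran\Omega z)\,dP_T(z)-\log\det\Omega\quad\text{over }\ \Omega>0,\ \tr(\Omega)=q.
\end{equation}
This is shown in \cite{OT} for $\beta<q$, where the trace condition is automatic, and in \cite{KT} for $\beta=q$, which gives Tyler's estimator. Taking $\gamma=1-\beta/q$ is only a normalization, since the shape does not depend on $\gamma$. The score used in \cite{TYN} is
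\[ d(z,\Sigma)=q\log\Big(\frac{z^\tran\Sigma^{-1}z}{z^\tran z}\Big)+\log\det\Sigma. \]
It depends on $\Sigma$ only through its shape, and it vanishes at $\Sh_0=I_q$.

In this section $X$ is in general position, $b$ is an integer with $2\le b\le q$ and $b<n$, and $\mB$ is a closed subset of $[0,b]$ containing $0$. Each tuning rule minimizes a criterion over those $\beta\in\mB$ which are admissible for the samples being fitted. The \emph{tuned estimator} is the shape of $\Sh_\beta(Z)$ at a minimizer. It does not exist if the minimum is not attained, and the way ties are broken is immaterial. The search in \cite{TYN} corresponds to $b=q$, with $\mB$ the whole interval or a grid.

\subsection{Tuning on the full sample}
The first criterion is $R(\beta)=\mathrm{median}\{d(z,\Sh_\beta(Z)):z\in Z\}$.

\begin{theorem}\label{thm:full}
The estimator tuned by $R$ has $m^*\ge n-2\lfloor b/2\rfloor$. If $\mB=[0,b]$ then equality holds, except possibly when $b=q$ is even, in which case $m^*\in\{n-q,\,n-q+1\}$. In particular, for $\mB=[0,q]$ and odd $q$,
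\[ \epsilon^*=\frac{n-q+1}{2n-q+1}. \]
\end{theorem}

Theorem 6.2 of \cite{TYN} gives $m^*\ge n-2q+2$, which is smaller for every $q\ge3$. For $n=100$ and $q=51$, say, that bound is zero, while the breakdown point is $1/3$. The reason for the gain is as follows. A degenerating sequence of arbitrary matrices can keep giving good scores to $q-1$ points of $X$. A solution of \eqref{eq:T}, however, can only degenerate along a subspace with $\dim\mV\le\beta P_T(\mV)$, and this leaves room for only $b/2$ such points.

\begin{remark}\label{rem:screen}
The proof gives more. Let $m<n-2\lfloor b/2\rfloor$ and $C<\infty$. Consider all solutions of \eqref{eq:M} at $Z$ with $\alpha\kappa\le b$ whose median score is at most $C$. Their condition numbers are bounded, uniformly over $Y$, the weight function and $\gamma$. Hence any tuning rule is protected against this much contamination once candidates with a positive median score on the full sample are removed.
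\end{remark}

\subsection{Tuning by cross validation}
Partition the indices $1,\dots,N$ into $K\ge2$ folds. Let $F_k$ be the part of $Z$ in fold $k$ and let $T_k$ be the rest. The validation score of $z\in F_k$ is $d(z,\Sh_\beta(T_k))$. Three criteria are proposed in \cite{TYN}: the median of all $N$ scores (\textbf{cvmed}), the mean of the $K$ fold medians (\textbf{cvmedmean}), and the median of the fold medians (\textbf{cvmedmed}). Since $P_Z$ is a convex combination of the $P_{T_k}$, a value of $\beta$ which is admissible for every $T_k$ is admissible for $Z$.

Unless stated otherwise, one partition is drawn for each sample size and is then treated as part of the statistic. The supremum over $Y$ is thus taken given the folds. By \emph{random folds} we mean a uniformly chosen partition into $K$ sets whose sizes differ by at most one.

Leave-one-out validation, $K=N$, involves no randomness, and \textbf{cvmed} and \textbf{cvmedmed} then coincide. Each point is scored by its own fit, so in principle every good point could receive a good score from a different degenerate matrix. The next theorem shows that this does not happen.

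\begin{theorem}\label{thm:loo}
The estimator tuned by the median of the leave-one-out scores has $m^*\ge n-b$. If $q\ge3$ and $q\in\mB$, then
\[ \frac{n-q}{2n-q}\le\epsilon^*\le\frac{n-q+3}{2n-q+3}. \]
\end{theorem}

For \textbf{cvmedmean}, it is enough that the condition $m<n-b$ holds within each fold.

\begin{theorem}\label{thm:mean}
Let fold $k$ contain $n_k$ points of $X$ and $m_k$ points of $Y$. If $m_k<n_k-b$ for all $k$, then the estimator tuned by \textbf{cvmedmean} does not break down at $m$. For random folds this condition fails with probability at most $K\exp(-2st^2)$, where $s=\lfloor N/K\rfloor$, provided $t=1/2-\epsilon_m-b/(2s)>0$. Consequently, if $K$ is fixed and $b/n\to0$, then $\Pr(\epsilon^*>\epsilon)\to1$ for every $\epsilon<1/2$.
\end{theorem}

The other two criteria can ignore a fold whose fit has degenerated. The final estimator, however, is refitted on all of the data. A cluster of outliers may be slightly too small to ruin the fits on $T_1,\dots,T_{K-1}$ and yet large enough to ruin the fit on $Z$.

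\begin{theorem}\label{thm:neg}
Fix $q\ge4$ and $K\ge3$, and use random folds with \textbf{cvmed} or \textbf{cvmedmed}. Suppose $\beta_1\in\mB$ and $\epsilon$ satisfy
\[
q-1<\beta_1<(q-1)\frac{(K-1)^2}{K(K-2)},\qquad \frac{K}{q-1}-\frac{K-1}{\beta_1}<\epsilon<\frac12 .
\]
Then there is a $\delta_0>0$ with the following property. Let $X$ be a random sample from a continuous elliptical distribution with center zero and scatter matrix $\diag(1,\dots,1,\delta^2)$, where $\delta\in(0,\delta_0)$ is fixed. If $n\to\infty$ and $\epsilon_m\to\epsilon$, then the tuned estimator breaks down at $m$ with probability tending to one.
\end{theorem}

For $\mB=[0,q]$, every $\epsilon\in(1/(q-1),1/2)$ is covered. With five folds and a grid of step $0.1$, as in \cite{TYN}, the threshold is below $0.275$ for $q=5$ and below $0.021$ for $q=50$. This is close to the worst possible behavior, since by Lemma \ref{lem:lim}b no choice of $\beta$ gives unbounded condition numbers while $(m+1)/N<1/q$. Screening as in Remark \ref{rem:screen} removes the defect.

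The outliers in Theorem \ref{thm:neg} are placed with knowledge of the folds, as the supremum in the definition of breakdown allows. If the folds are drawn afterwards, all three criteria are resistant in large samples.

\begin{theorem}\label{thm:obl}
Fix $q$, $K$ and a finite set $\mB$. Let $x_1,x_2,\dots$ be independent, with a common distribution giving no mass to proper subspaces. For each $n$ choose any $Y$, possibly depending on $X$, with $\limsup\epsilon_m<1/2$, and then draw random folds independently of $Z$. For each of the three criteria, the condition number of the tuned estimator almost surely remains bounded as $n\to\infty$.
\end{theorem}

\begin{remark}\label{rem:V}
Theorems \ref{thm:full}--\ref{thm:mean} remain true if $\Sh_\beta(T)$ is replaced, both in the scores and in the final estimator, by $\Vh_\beta(T)=\int zz^\tran/\{z^\tran\Sh_\beta(T)^{-1}z\}\,dP_T(z)$, provided each fitted sample $T$ contains at least $q$ points of $X$.
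\end{remark}

\section{Concluding remarks and open problems}\label{sec:end}
For the estimators \eqref{eq:M} with $\kappa_0=0$, resistance is determined by the single number $\beta$, whatever the dimension and the configuration of the data. When $\beta$ is chosen from the data, a resistant criterion is not enough: the fits which it examines must also control the fit which is reported. Leave-one-out validation and the mean of the fold medians have this property, and the other two $K$-fold criteria do not.

Some gaps remain. Theorem \ref{thm:full} leaves $m^*$ undetermined by one observation when $b=q$ is even, Theorem \ref{thm:loo} leaves a gap of three, and Theorem \ref{thm:mean} is only a lower bound. We have not proved Theorems \ref{thm:neg} and \ref{thm:obl} for $\Vh_\beta$. Theorem \ref{thm:neg} uses an ill-conditioned scatter matrix, and the limiting breakdown points of \textbf{cvmed} and \textbf{cvmedmed} at spherical distributions are unknown. Finally, we have treated the center as known.

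\section*{Appendix: Proofs}

\subsection*{\small\emph{Proof of Theorem \ref{thm:general}}}
Write $L(\Sigma;Z)=H(\Sigma)+N^{-1}\sum_{y_i\ne0}\rho(y_i^\tran\Sigma^{-1}y_i)$. The function $H$ does not depend on $Y$. It is strictly g-convex, because $H-(n/N)L(\cdot\,;X)$ is g-convex. The derivative of $t\mapsto\rho(e^t)$ is non-decreasing with limits $\kappa_0$ and $\kappa$, and $\log(x^\tran e^{-tA}x)=-t\,a(x)+O(1)$ as $t\to\infty$. Hence
\begin{equation}\label{eq:slope}
\Delta_m(A)=\lim_{t\to\infty}H(e^{tA})/t-\epsilon_m\,\phi(A),\qquad\text{where }\phi(A)=\max\{\kappa_0a_1,\kappa a_1\}.
\end{equation}

\noindent\textbf{Part a:} Suppose $\Delta_m(A)>0$ for all $A\ne0$. We show that the set of $\Sigma$ satisfying $L(\Sigma;Z)\le L(I_q;Z)$ for at least one $Y$ is relatively compact. The minimizer then exists for every $Y$ and lies in this set, so there is no breakdown.

If the set is not relatively compact, it contains matrices $e^{t_lA_l}$, associated with samples $Z_l$, such that $t_l\to\infty$, $\|A_l\|_F=1$ and $A_l\to A$. Fix $t>0$. For any $y\ne0$ we have $y^\tran e^{-tA_l}y\ge e^{-t\lambda_1(A_l)}y^\tran y$, and so
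\[ \rho(y^\tran e^{-tA_l}y)-\rho(y^\tran y)\ge-t\,\phi(A_l). \]
Once $t_l\ge t$, convexity along the ray gives
\[ 0\ge L(e^{tA_l};Z_l)-L(I_q;Z_l)\ge H(e^{tA_l})-H(I_q)-t\,\epsilon_m\phi(A_l). \]
Let $l\to\infty$, divide by $t$, and let $t\to\infty$. By \eqref{eq:slope}, $\Delta_m(A)\le0$, a contradiction.

\medskip\noindent\textbf{Part b:} Suppose $\Delta_m(A)\le0$ with $A\ne0$, and let $v$ be a unit eigenvector for $a_1$. As in \cite{Maronna,Tyler86}, we use point mass contamination: $Y$ consists of $m$ copies of $rv$. If $a_1>0$, let $r\to\infty$ and put $c=\kappa$. Otherwise let $r\downarrow0$ and put $c=\kappa_0$. In both cases $ca_1=\phi(A)$, and
\[ \rho(r^2s)-\rho(r^2)=\int_0^{\log s}\psi(r^2e^t)\,dt\to c\log s \]
uniformly on compact subsets of $(0,\infty)$. Thus, uniformly on compact sets,
\[ L(\Sigma;Z)-\epsilon_m\rho(r^2)\to L_*(\Sigma)=H(\Sigma)+c\,\epsilon_m\log(v^\tran\Sigma^{-1}v). \]
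If there were no breakdown, a limit point of $\Sh(Z)$ would minimize $L_*$. As $L_*$ is strictly g-convex, its sublevel sets would be compact, by Section \ref{sec:gc}. But $t\mapsto L_*(e^{tA})$ is convex with limiting slope $\Delta_m(A)\le0$. It is therefore non-increasing, and a sublevel set contains the whole ray. \qed

\subsection*{\small\emph{Proof of Corollary \ref{cor:add}}}
Here $\Pi_\infty(A)=\pi_+\sum_{a_j>0}a_j+\pi_-\sum_{a_j<0}a_j$. Substitution shows that \eqref{eq:E} states $\Delta_m(Q_\mV)\le0$ and that \eqref{eq:I} states $\Delta_m(Q_\mV-I_q)\le0$. So either condition implies breakdown.

Conversely, let $Q_s$ project onto the sum of the eigenspaces of $A$ with eigenvalues above $s$. The quantity $\Delta_m(A)$ is a sum of terms, each depending on one number $a\in\{a_j,a(x_i)\}$ and linear in $a$ on each half-line. Replacing $A$ by $Q_s$ replaces each such $a$ by $1_{[a>s]}$. Therefore
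\[ \Delta_m(A)=\int_0^\infty\Delta_m(Q_s)\,ds+\int_{-\infty}^0\Delta_m(Q_s-I_q)\,ds. \]
If no subspace satisfies \eqref{eq:E} or \eqref{eq:I}, each integrand is positive wherever its argument is non-zero. Hence $\Delta_m(A)>0$ for all $A\ne0$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{thm:ridge}}}
The two penalties correspond to $\pi(t)=e^{-t}$ and $\pi(t)=e^{-t}+t$. Both have $\pi_-=-\infty$ and $1+\eta\pi_+=1/\alpha$, so \eqref{eq:I} never holds. If $\kappa_0=0$, then \eqref{eq:E} holds for some $\mV$ exactly when $\beta m\ge N$. This proves i).

In case ii), \eqref{eq:E} reads $\beta\{m+n(\mV)\}\ge N\dim\mV$. It fails for $\mV=\R^q$ since $\beta<q$. For proper $\mV$ we have $n(\mV)\le\dim\mV$, with equality for the line through $x_1$. So breakdown occurs exactly when $\beta(m+1)\ge N$, which gives ii).

For iii), note that $\Sh\ge\gamma I_q$. Hence $\Sh$ can break down only by failing to exist or by being unbounded, and $\Vh$ then does the same. If $\Sh(Z)$ stays in a compact set, then $\Vh(Z)$ is bounded and the weights of the non-zero $x_i$ exceed some $c>0$. Thus $\Vh(Z)\ge c(1-\epsilon_m)S_n>0$.

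For iv), note that $\kappa_0=0$, so $\Sigma=\Sh(Z)$ exists by i). For $y\ne0$, the inequality $c\,yy^\tran\le\Sigma$ is equivalent to $c\,y^\tran\Sigma^{-1}y\le1$. Hence $u(y^\tran\Sigma^{-1}y)yy^\tran\le\kappa\Sigma$, and \eqref{eq:M} yields $\Sigma\le\gamma I_q+\alpha\bar u(1-\epsilon_m)S_n+\beta\epsilon_m\Sigma$. This is the upper bound. Now let $Y$ be $m$ copies of $rv$ with $\|v\|=1$, and put $w=1/(v^\tran\Sigma^{-1}v)\le\lambda_1(\Sigma)$. By \eqref{eq:M}, $\Sigma\ge\{\gamma+\alpha\epsilon_m\psi(r^2/w)w\}vv^\tran$, so $w\ge\gamma+\alpha\epsilon_m\psi(r^2/w)w$. Since $w$ is bounded, $\liminf_{r\to\infty}w\ge\gamma/(1-\beta\epsilon_m)$. \qed

\subsection*{\small\emph{Two lemmas for Section \ref{sec:tuned}}}
The first lemma adapts a trace argument from \cite{Tyler86}; see also \cite{DT05}.

\begin{lemma}\label{lem:lim}
Let $\nu_l$ be finite measures on the unit sphere converging weakly to $\nu$. Let $\Sigma_l>0$ and $\Gamma_l\ge0$ satisfy
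\begin{equation}\label{eq:nu}
\Sigma_l=\int\frac{zz^\tran}{z^\tran\Sigma_l^{-1}z}\,d\nu_l(z)+\Gamma_l .
\end{equation}
\begin{itemize}
\item[a)] Suppose $\lambda_j(\Sigma_l)/\lambda_{j+1}(\Sigma_l)\to\infty$, and the projection $Q_l$ onto the first $j$ eigenvectors of $\Sigma_l$ tends to $Q_\mV$. Then $j\le\nu(\mV)+\limsup\tr(Q_l\Sigma_l^{-1}\Gamma_l)$. The last term is zero if the $\Gamma_l$ are multiples of $I_q$.
\end{itemize}
In b) and c), suppose $\Gamma_l=\gamma_lI_q$, $\tr(\Sigma_l^{-1})=q$ and $\Sigma_l^{-1}\to\Omega$.
\begin{itemize}
\item[b)] If $\Omega$ is singular, its null space $\mV$ is proper and $\nu(\mV)\ge\dim\mV$. Moreover $d(z,\Sigma_l)\to\infty$ uniformly on every closed set of unit vectors disjoint from $\mV$.
\item[c)] If $\Omega$ is nonsingular, then $\nu(\mV)<\dim\mV$ for every proper $\mV$, unless $\nu$ has total mass $q$ and is concentrated on the union of two complementary proper subspaces.
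\end{itemize}
\end{lemma}

\begin{proof}
a) Multiplying \eqref{eq:nu} by $Q_l\Sigma_l^{-1}$ and taking traces gives $j=\int f_l\,d\nu_l+\tr(Q_l\Sigma_l^{-1}\Gamma_l)$, where
\[
f_l(z)=\frac{z^\tran Q_l\Sigma_l^{-1}z}{z^\tran\Sigma_l^{-1}z}\le\min\Big\{1,\ \frac{\lambda_{j+1}(\Sigma_l)}{\lambda_j(\Sigma_l)\,\|z-Q_lz\|^2}\Big\}.
\]
Thus $f_l\to0$ uniformly outside any neighborhood of $\mV$. By the portmanteau theorem, $\limsup\int f_l\,d\nu_l$ is at most the $\nu$-measure of any closed neighborhood of $\mV$, and hence at most $\nu(\mV)$. If $\Gamma_l=\gamma_lI_q$, then $\gamma_l\le\lambda_q(\Sigma_l)$, and the trace term is at most $j\lambda_{j+1}/\lambda_j\to0$.

b) The null space is proper because $\tr(\Omega)=q$. Apply a) with $j=\dim\mV$. On the given closed set $z^\tran\Sigma_l^{-1}z$ is eventually bounded away from zero, while $\det\Sigma_l\to\infty$.

c) Multiplying \eqref{eq:nu} by $\Sigma_l^{-1}$ and taking traces shows that $\gamma_l\to\gamma=1-\nu(\R^q)/q$. With $\xi=\Omega^{1/2}z/\|\Omega^{1/2}z\|$, the limit of \eqref{eq:nu} can be written $I_q=\int\xi\xi^\tran d\nu+\gamma\Omega$. If $Q$ projects onto $\Omega^{1/2}\mV$, then
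\[ \dim\mV=\int\|Q\xi\|^2d\nu+\gamma\,\tr(Q\Omega)\ge\nu(\mV). \]
Equality forces $\gamma=0$ and forces $\nu$ to be concentrated on $\mV\cup(\Omega\mV)^\perp$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $T$ consist of $n'>b$ points of $X$ and $m'\le n'-b$ other points. If $\mV$ is proper and $\dim\mV\le bP_T(\mV)$, then $\dim\mV\le\lfloor b/2\rfloor$.
\end{lemma}

\begin{proof}
Put $p=P_T(\mV)$. By general position, $p(n'+m')\le m'+\dim\mV\le m'+bp$. Hence $p\le m'/(n'+m'-b)\le1/2$.
\end{proof}

The following conventions are used below. For fixed $N$, the contaminations, the values of $\beta$ and the inverses of the fits all lie in compact sets. Given a sequence of them, we pass to a subsequence along which all converge, and we denote the limits by dropping the index $l$. In the proofs of Theorems \ref{thm:full}--\ref{thm:neg}, the exception in Lemma \ref{lem:lim}c cannot occur. It requires $\beta=b=q$, and then every fitted sample has more than $q$ points of $X$, while two complementary proper subspaces contain at most $q$. Lemma \ref{lem:lim}b and uniqueness show that $\Sh_\beta(T)$ is continuous in $(\beta,T)$ on admissible pairs. Finally, $|d(z,\Sigma)|\le q\log\cn(\Sigma)$, and for nonsingular $D$ and a unit vector $\theta$,
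\begin{equation}\label{eq:D}
d(D\theta,D\Sigma D^\tran)=d(\theta,\Sigma)-q\log\|D\theta\|^2+2\log|\det D| .
\end{equation}

\subsection*{\small\emph{Proof of Theorem \ref{thm:full} and Remark \ref{rem:screen}}}
Put $j=\lfloor b/2\rfloor$.

\medskip\noindent\textbf{Part a:} Let $m<n-2j$, so that $m\le n-b$. Consider matrices $\Sigma_l$ whose median score on $Z_l=X\cup Y_l$ is at most $C$, and which satisfy \eqref{eq:nu} with $\nu_l\le bP_{Z_l}$ and $\Gamma_l$ a multiple of $I_q$. These include the fits $\Sh_\beta(Z_l)$ with $R(\beta)\le C$. They also include the matrices of Remark \ref{rem:screen}, for which $\nu_l$ puts mass $\alpha\psi(z^\tran\Sigma_l^{-1}z)/N$ at the direction of each $z\in Z_l$. By rescaling $\Sigma_l$ and $\Gamma_l$ we may assume $\tr(\Sigma_l^{-1})=q$.

Suppose $\cn(\Sigma_l)\to\infty$. Along a subsequence, $\nu_l\to\nu\le bP_Z$ and $\Sigma_l^{-1}$ has a singular limit. By Lemmas \ref{lem:lim}b and \ref{lem:count}, its null space has dimension at most $j$. So the scores of at least $n-j>N/2$ good points tend to infinity, and so does the median. This contradiction shows that the condition numbers are bounded.

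Since $R(0)=0$, this bound applies to every minimizer of $R$. It also applies to a minimizing sequence for fixed $Y$. The limit of such a sequence is admissible by Lemma \ref{lem:lim}c, so the minimum is attained. Hence $m^*\ge n-2j$.

\medskip\noindent\textbf{Part b:} Let $\mB=[0,b]$. Take $m=n-2j$ if $2j<q$, and $m=n-2j+1$ if $2j=q$. Let $\mW$ be the span of $x_1,\dots,x_j$. Choose $y_1,\dots,y_m\in\mW$ in turn, each outside every subspace which is spanned by earlier points of $Z$ and does not contain $\mW$. This is possible, since only finitely many lower dimensional subspaces of $\mW$ are excluded. Then $\mW$ contains exactly $m+j\ge N/2$ points, so
\[ \beta_\mW=jN/(m+j)\le b. \]
If a proper subspace $\mV$ does not contain $\mW$, the points of $Z$ in it are linearly independent. If it strictly contains $\mW$, it holds at most $m+\dim\mV$ points. In both cases $\beta_\mW P_Z(\mV)<\dim\mV$. Thus the admissible values are $[0,\beta_\mW)$, and $\mW$ is the only proper subspace with $\beta_\mW P_Z(\mV)\ge\dim\mV$.

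Let $\beta\uparrow\beta_\mW$ and write $\Sigma=\Sh_\beta(Z)$. By Lemma \ref{lem:lim}b and c, every limit point of $\Sigma^{-1}$ has null space $\mW$. By Lemma \ref{lem:lim}a, the ratios $\lambda_i/\lambda_{i+1}$ with $i\ne j$ stay bounded. Therefore $\lambda=\lambda_j(\Sigma)\to\infty$ and $\log\det\Sigma=j\log\lambda+O(1)$.

For the points outside $\mW$, $z^\tran\Sigma^{-1}z$ is bounded away from zero and infinity. So \eqref{eq:T} gives $\Sigma=M+E$, where $M\ge0$ is the contribution of the points in $\mW$ and has range $\mW$, and $E\ge0$ is bounded. By Weyl's inequality $\lambda_j(M)\ge\lambda-O(1)$. Eventually, then, $\Sigma\ge(\lambda/2)Q_\mW$, and $z^\tran\Sigma^{-1}z\le2/\lambda$ for unit vectors $z\in\mW$. For $z\in Z$ we obtain
\[
d(z,\Sigma)\le(j-q)\log\lambda+O(1)\ \text{ if }z\in\mW,\qquad d(z,\Sigma)=j\log\lambda+O(1)\ \text{ if }z\notin\mW .
\]
If $2j<q$, exactly half of the points lie in $\mW$, and $R(\beta)\le(j-q/2)\log\lambda+O(1)$. If $2j=q$, more than half do, and $R(\beta)\le(j-q)\log\lambda+O(1)$. In both cases $R(\beta)\to-\infty$. The minimum is not attained, and the condition number tends to infinity along every minimizing sequence. So the estimator breaks down at $m$. \qed

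\subsection*{\small\emph{Proof of Theorem \ref{thm:loo}}}
Let $T_i$ be $Z$ without its $i$th point, the good points coming first. In Parts a and b we assume $1\le m<n-b$. Lemma \ref{lem:count} then applies to $Z$ and to every $T_i$, and $n-b/2>N/2$.

\medskip\noindent\textbf{Part a:} We show that $\cn\{\Sh_{\beta_l}(Z_l)\}$ is bounded along any sequence on which the criterion is bounded above. Suppose that it tends to infinity. By Lemma \ref{lem:lim}b there is a proper $\mV$ with $\beta P_Z(\mV)\ge\dim\mV$; in particular $\beta\ge1$. By Lemma \ref{lem:count} some good point $x_g$ lies outside $\mV$, and so
\begin{equation}\label{eq:strict}
\beta P_{T_g}(\mV)=\frac{N}{N-1}\,\beta P_Z(\mV)>\dim\mV .
\end{equation}
Put $c_l=\beta_l/(N-1)$, which is eventually positive. For $\Omega>0$ with $\tr(\Omega)=q$, and for $i\le n$, define
\[
G_l(\Omega)=c_l\sum_{z\in Z_l}\log(z^\tran\Omega z)-\log\det\Omega,\qquad G_{l,i}(\Omega)=G_l(\Omega)-c_l\log(x_i^\tran\Omega x_i).
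\]
These functions are uniformly bounded on compact sets. By \eqref{eq:var}, $G_{l,i}$ is minimized by the inverse $\Omega_{l,i}$ of the fit which omits $x_i$.

For $\Omega$ proportional to $tQ_\mV+I_q-Q_\mV$, we have
\[ \lim_lG_{l,g}(\Omega)\le\{\beta P_{T_g}(\mV)-\dim\mV\}\log t+O(1)\quad\text{as }t\downarrow0 . \]
By \eqref{eq:strict}, it follows that $G_{l,g}(\Omega_{l,g})\to-\infty$. Since $x_g^\tran\Omega_{l,g}x_g\le q$, also $G_l(\Omega_{l,g})\to-\infty$.

Along a subsequence, one index $h$ minimizes $G_l(\Omega_{l,i})$ over $i\le n$ for all $l$. Then $G_l(\Omega_{l,h})\to-\infty$, so the limit of $\Omega_{l,h}$ is singular. By Lemmas \ref{lem:lim}b and \ref{lem:count}, its null space $\mW$ has dimension at most $b/2$. For any $x_i\notin\mW$, the optimality of $\Omega_{l,i}$ gives
\[
G_l(\Omega_{l,i})-c_l\log(x_i^\tran\Omega_{l,i}x_i)\le G_l(\Omega_{l,h})-c_l\log(x_i^\tran\Omega_{l,h}x_i).
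\]
This has two consequences. The right side tends to $-\infty$, so $\det\Omega_{l,i}\to0$. Also, since $G_l(\Omega_{l,h})\le G_l(\Omega_{l,i})$, we have $x_i^\tran\Omega_{l,i}x_i\ge x_i^\tran\Omega_{l,h}x_i$, which is bounded away from zero. Hence the validation score of $x_i$ tends to infinity. This holds for at least $n-b/2>N/2$ points, contradicting the bound on the criterion.

\medskip\noindent\textbf{Part b:} We show that the minimum is attained for each $Y$. As the criterion is zero at $\beta=0$, Part a then gives $m^*\ge n-b$. Let $\beta_L$ be the minimum of $\dim\mV/P_{T_i}(\mV)$ over all $i\le N$ and proper $\mV$. The criterion is defined and continuous on $\mB\cap[0,\beta_L)$. It suffices to show that, if $\beta_L\le b$, it tends to infinity as $\beta\uparrow\beta_L$.

Let $\mV$ attain the minimum defining $\beta_L$, so that $\dim\mV\le b/2$, and take any $x_i\notin\mV$. Omitting a point outside $\mV$ leaves the largest possible fraction in $\mV$, so $\beta_LP_{T_i}(\mV)=\dim\mV$. By Lemma \ref{lem:lim}, every limit point of $\Sh_\beta(T_i)^{-1}$ is singular, with a null space $\mV_i$ satisfying $\beta_LP_{T_i}(\mV_i)\ge\dim\mV_i$. By Lemma \ref{lem:count}, some $x_g$ lies outside $\mV_i$. If $x_i$ were in $\mV_i$, we would have $P_{T_g}(\mV_i)>P_{T_i}(\mV_i)$, contrary to the definition of $\beta_L$. So $x_i\notin\mV_i$, and its score tends to infinity. This again holds for more than $N/2$ points.

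\medskip\noindent\textbf{Part c:} For the upper bound, put $j=\lceil q/2\rceil-1\ge1$ and $m=n-2j+1\le n-q+3$. Then $N-1=2(n-j)$ and $m+j>N/2$. Let $\mW$ be the span of $x_1,\dots,x_j$, and let $D_\tau=Q_\mW+\tau(I_q-Q_\mW)$. As $\tau\downarrow0$, the direction of $D_\tau^{-1}x_i$ tends to a limit $x_i'$. For $i\le j$ this is $x_i$. The other $n-j$ limits are in general position within $\mW^\perp$ and span it.

Choose unit vectors $\theta_1,\dots,\theta_m$ in turn, each outside all proper subspaces spanned by points among the $x_i'$ and the earlier $\theta$'s. Let $Z'$ consist of the $x_i'$ and the $\theta_i$. A proper subspace $\mV$ holds at most $\dim\mV$ points of $Z'$ if it does not contain $\mW^\perp$, and at most $\dim\mV+n-q$ if it does. In either case it holds at most
\[ \frac{n-j}{q-j}\dim\mV<\frac{N-1}{q}\dim\mV \]
points, because $2j<q$. So $\beta=q$ is admissible for every leave-one-out subsample of $Z'$. By compactness of the set of subspaces, the same is true for all samples near $Z'$.

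Take $y_i=D_\tau\theta_i/\|D_\tau\theta_i\|$, so that the directions of $D_\tau^{-1}Z$ tend to $Z'$. Tyler's estimator is linearly equivariant. Hence each $\Sh_q(T_i)$ is proportional to $D_\tau\widetilde\Sigma_iD_\tau$, where $\cn(\widetilde\Sigma_i)$ stays bounded. None of $x_1,\dots,x_j,\theta_1,\dots,\theta_m$ lies in $\mW^\perp$. By \eqref{eq:D}, the scores of $x_1,\dots,x_j,y_1,\dots,y_m$ at $\beta=q$ therefore equal $2(q-j)\log\tau+O(1)$. The infimum of the criterion thus tends to $-\infty$ as $\tau\downarrow0$.

If this infimum is not attained for some $\tau$, we have breakdown. Otherwise, along a subsequence, the score of the $i$th point at the selected $\beta$ tends to $-\infty$, for some fixed $i$. The inverse of the fit on $T_i$ then has a singular limit. By Lemma \ref{lem:lim}b, its null space $\mV$ contains the limit of the $i$th point, and in the limit $\beta P_Z(\mV)\ge\beta P_{T_i}(\mV)\ge\dim\mV$. By Lemma \ref{lem:lim}c, the condition number of the fit on $Z$ tends to infinity. \qed

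\subsection*{\small\emph{Proof of Theorem \ref{thm:mean}}}
Lemma \ref{lem:count} applies to each $T_k$. Suppose that, along some sequence of pairs $(Y,\beta)$, the condition number of the fit on $T_k$ tends to infinity. By Lemmas \ref{lem:lim}b and \ref{lem:count}, at least $n_k-b/2>(n_k+m_k)/2$ scores in fold $k$ then tend to infinity, and so does the fold median. On the other hand, the fold median is bounded wherever that condition number is. Each fold median is therefore bounded below, uniformly in $(Y,\beta)$.

Now take a sequence along which the mean of the fold medians is bounded above. Every fold median is then bounded above, so all $K$ fits have bounded condition numbers. By Lemma \ref{lem:lim}c, the limiting $\beta$ is admissible for each limiting $T_k$, and hence for the limiting $Z$. By Lemma \ref{lem:lim}b, the fits on the full sample have bounded condition numbers. Applied to a minimizing sequence with $Y$ fixed, the same argument shows that the minimum is attained. Since the criterion is zero at $\beta=0$, there is no breakdown.

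If $m_k\ge n_k-b$, the fraction of outliers in fold $k$ is at least $1/2-b/(2s)=\epsilon_m+t$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, this has probability at most $\exp(-2st^2)$. Summing over $k$ gives the stated bound. Summing also over the at most $n$ values of $m$ with $\epsilon_m\le\epsilon$ gives the last claim. \qed

\subsection*{\small\emph{Proof of Theorem \ref{thm:neg}}}
By the assumptions on $\beta_1$ and $\epsilon$, we can choose $p_0>1/(q-1)$ and $p_1<1/\beta_1$ so close to these bounds that
\[ f=Kp_0-(K-1)p_1\quad\text{and}\quad f'=(K-1)^2p_1-K(K-2)p_0 \]
satisfy $0<f'<f<\epsilon$. Note that $\{(K-1)f+f'\}/K=p_0$ and $\{(K-2)f+f'\}/(K-1)=p_1$. Fix $\beta_0$ with $1/p_0<\beta_0<q-1$. Let $e_1,\dots,e_q$ be the standard basis and $U$ the uniform distribution on the sphere. Fix $r\in(0,1/2)$ with $U\{\theta:|e_1^\tran\theta|\le r\}<\min(1/5,\,1/2-f)$.

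Let $D=\diag(1,\dots,1,\delta)$ with $\delta\le1$. We represent each point of $Z$ as $D\theta/\|D\theta\|$ with $\|\theta\|=1$. For the good points, the $\theta$'s are independent with law $U$. With probability tending to one, the fraction of outliers in every fold exceeds $f$. Designate $\lfloor f|F_k|\rfloor$ outliers in each fold $k<K$, and $\lfloor f'|F_K|\rfloor$ in fold $K$, as the \emph{cluster}. Draw the $\theta$'s of the other outliers independently from $U$. Place the $\theta$'s of the cluster within distance $\tau$ of $e_1$, keeping $Z$ in general position. For large $n$, every $\beta\in[0,q]$ is then admissible for all $T_k$, and both criteria attain their minima.

\medskip\noindent\textbf{Part a:} We bound the criteria from below for $\beta\le\beta_0$. Let $\Omega=\Sh_\beta(T_k)^{-1}$. By \eqref{eq:T}, $\lambda_1(\Omega)\le q/(q-\beta_0)<q$. Since $\tr(\Omega)=q$, we have $\det\Omega\le1$ and
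\[ \lambda_2(\Omega)\ge c_1=\{q-q/(q-\beta_0)\}/(q-1)>0. \]
The span of the first two eigenvectors of $\Omega$ contains a unit vector $w$ orthogonal to $e_q$. As $Dw=w$ and $\|D\theta\|\le1$,
\[ d(D\theta,\Omega^{-1})\ge q\log\{c_1(w^\tran\theta)^2\}. \]
Apply the uniform law of large numbers for slabs to the points outside the cluster. By the choice of $r$, with probability tending to one, more than half of the points of each fold satisfy $|w^\tran\theta|>r$, whatever the unit vector $w$. On this event both criteria are at least $q\log(c_1r^2)$ for all $\beta\le\beta_0$. This bound does not involve $\delta$ or $\tau$.

\medskip\noindent\textbf{Part b:} We bound the criteria from above at $\beta_1$. Let $k<K$, let $P$ be the empirical distribution of the $\theta$'s in $T_k$, and put $\gamma=1-\beta_1/q$. The matrix $\widetilde\Sigma=\delta^2D^{-1}\Sh_{\beta_1}(T_k)D^{-1}$ solves
\begin{equation}\label{eq:tilde}
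\widetilde\Sigma=\beta_1\int\frac{\theta\theta^\tran}{\theta^\tran\widetilde\Sigma^{-1}\theta}\,dP(\theta)+\Gamma,\qquad \Gamma=\gamma\,\diag(\delta^2,\dots,\delta^2,1).
\end{equation}
Let $P_*$ be the mixture which gives weight $p_1$ to the point $e_1$ and weight $1-p_1$ to $U$. We claim that there are constants $C$ and $\delta_1>0$, and a weakly open neighborhood $\mathcal N$ of $P_*$, such that every solution of \eqref{eq:tilde} with $P\in\mathcal N$ and $\delta<\delta_1$ has $\cn(\widetilde\Sigma)\le C$.

If not, there are $P_l\to P_*$, $\delta_l\to0$ and solutions $\widetilde\Sigma_l$ to which Lemma \ref{lem:lim}a applies, for some $j$ and some proper $\mV$ of dimension $j$. Thus $j\le\beta_1P_*(\mV)+\limsup t_l$, where
\[ t_l=\tr(Q_l\widetilde\Sigma_l^{-1}\Gamma_l)\le\tr(\widetilde\Sigma_l^{-1}\Gamma_l)=q-\beta_1<1. \]
Now $\beta_1P_*(\mV)$ equals $\beta_1p_1<1$ if $e_1\in\mV$, and it is zero otherwise. Hence $j=1$ and $\mV$ is the line through $e_1$. Let $v_l$ be a leading unit eigenvector of $\widetilde\Sigma_l$. Since $\lambda_1(\widetilde\Sigma_l)\ge\gamma$,
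\[ t_l=v_l^\tran\Gamma_lv_l/\lambda_1(\widetilde\Sigma_l)\le\delta_l^2+(e_q^\tran v_l)^2\to0. \]
This gives $1\le\beta_1p_1$, a contradiction, and the claim follows.

With probability tending to one, the following holds for all $k<K$ and all small enough $\tau$: the distribution $P$ lies in $\mathcal N$, and at least $4/5$ of the points of $F_k$ have $\|D\theta\|\ge|e_1^\tran\theta|>r$. For $\delta<\delta_1$, \eqref{eq:D} shows that the scores of these points at $\beta_1$ are at most $q\log(C/r^2)+2\log\delta$. Since $K\ge3$, this bounds more than half of the fold medians. For large $n$ it also bounds more than half of all the scores, because $(4/5)(2/3)>1/2$. So it bounds both criteria.

\medskip\noindent\textbf{Part c:} Choose $\delta_0\le\min(\delta_1,1)$ with $q\log(C/r^2)+2\log\delta_0<q\log(c_1r^2)$. Let $\delta<\delta_0$. With probability tending to one, the events of Parts a and b hold and the cluster makes up more than a fraction $1/\beta_0$ of $Z$. For small $\tau$, every minimizer of either criterion then exceeds $\beta_0$. Keep $n$ fixed and let $\tau\downarrow0$. In the limit, the line $\mV$ through $e_1$ satisfies $\beta P_Z(\mV)>1$. By Lemma \ref{lem:lim}c, the condition number of the tuned estimator tends to infinity. \qed

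\subsection*{\small\emph{Proof of Theorem \ref{thm:obl}}}
Apply Hoeffding's inequality and the Borel--Cantelli lemma to a countable dense set of continuous functions on the sphere. This shows that, almost surely, $P_X$ converges weakly to the law of $x_1$, and $P_{F_k}-P_Z$ and $P_{T_k}-P_Z$ converge weakly to zero for each $k$. Fix such an outcome, and suppose the condition number tends to infinity along a subsequence. We may assume that $P_Z\to P$, that the selected values tend to some $\beta$, and that the inverses of all the fits converge. Every proper subspace has $P(\mV)<1/2$, so the exception in Lemma \ref{lem:lim}c cannot occur.

Lemma \ref{lem:lim}b, applied to the fit on $Z$, gives a proper $\mV$ with $\beta P(\mV)\ge\dim\mV$. By Lemma \ref{lem:lim}c, the inverse of the fit on each $T_k$ then has a singular limit. Its null space has a closed neighborhood of $P$-measure less than $1/2$. Eventually more than half of $F_k$ lies outside this neighborhood, where the scores tend to infinity uniformly. All three criteria therefore tend to infinity. This is impossible, since their minima are at most zero. \qed

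\subsection*{\small\emph{Proof of Remark \ref{rem:V}}}
Since $z^\tran\Sh_\beta^{-1}z\le q$ and the good points of $T$ span $\R^q$, we have $\Vh_\beta(T)\ge cI_q$, with $c>0$ depending only on $X$ and $N$. Also $\Vh_\beta\le\Sh_\beta$, because $zz^\tran/(z^\tran\Sigma^{-1}z)\le\Sigma$. Hence
\[ \Vh_\beta\le\Sh_\beta=\beta\Vh_\beta+(1-\beta/q)I_q\le(q+1/c)\Vh_\beta . \]
The two condition numbers thus agree up to a fixed factor, and the two scores of any point differ by at most $q\log(q+1/c)$. Moreover $\Vh_\beta$ is continuous in $\beta$. The proofs of Theorems \ref{thm:full}--\ref{thm:mean} use only the continuity of the criterion, an upper bound on it at $\beta=0$, and whether scores stay bounded or tend to $\pm\infty$. They therefore apply to $\Vh_\beta$ as well. \qed

\end{document}
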